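# Debiasing Functions of Private Counts under Gaussian Noise: A Sharp Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A count $n\ge1$ is released as $\tilde n=n+Z$, where $Z$ is Gaussian or discrete Gaussian with parameter $\sigma$. Unbiased estimators of $1/n$ that only postprocess $\tilde n$ are known to exist. We ask how large $n$ must be before such an estimator can also be accurate. Under Laplace noise of the same scale, the estimator of Calmon *et al.* (2025) is accurate once $n$ is of order $\sigma\log\sigma$.

We show that under Gaussian noise the critical sample size is $c_*\sigma^2+O(\log\sigma)$, for an explicit constant $c_*\approx1.396$. The same threshold holds for $\log n$ and $\sqrt n$. Above it, one estimator that is unbiased at every $n\ge1$ is asymptotically efficient. Below the smaller threshold $\pi\sigma^2/\sqrt6$, every unbiased estimator has exponentially large variance.

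Finally, we show that tolerating some bias lowers the threshold without restoring the Laplace rate. For relative bias $\beta$, the sample size needed for $1/n$ is of order $\sigma^{4/3}\min\{\log(1/\beta),\sigma^2\}^{1/3}$.

## 1 Introduction

Many deployments of differential privacy (DP) publish counts with Gaussian noise. The 2020 U.S. Census, for example, used the discrete Gaussian mechanism [1, 9]. Users of these counts often want a nonlinear function of them. Means and proportions require $1/n$, and growth rates and log odds require $\log n$. Evaluating such a function at the noisy count introduces a bias that does not average out when many estimates are combined.

For Laplace noise, this bias can be removed in postprocessing. Following work on polynomials [13], Calmon, Du, Dwork, Finley and Franguridi [8] showed that $f-b^2f''$ is unbiased for a broad class of $f$, where $b$ is the noise scale. They treat $1/n$ by requiring unbiasedness only for $n\ge1$, and they use the resulting freedom to reduce the variance. Hillebrand, Imola, Pagh and Sejer [12] give an analogous formula for discrete Laplace noise.

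Unbiased estimators also exist for Gaussian noise. Voinov [18] found one for the reciprocal of a positive normal mean, but its variance is infinite (see also [2]). This is unavoidable when the mean ranges over an interval, since finite variance then forces the estimand to be an entire function (cf. [17]). Counts are integers, so that obstruction does not apply to them. Indeed, Du, Finley and Franguridi [10, Theorem 5] recently gave a series that debiases every function of polynomial growth under the discrete Gaussian.

These results leave a basic question open: *for which counts can an unbiased estimator have a small variance?* The noisy count has small relative error once $n$ is much larger than $\sigma$, so one might expect this to be enough. It is not. With $\sigma=10$ and $n=100$, we show that every unbiased estimator of $1/n=0.01$ has standard deviation above $10^{11}$. This covers the estimator of [10], however $1/n$ is extended to $n\le0$. Accuracy becomes possible only when $n$ is proportional to the *variance* of the noise, and past a sharp threshold unbiasedness is asymptotically free.

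The normal model with an integer mean goes back to Hammersley [11]. Unbiased estimation of the mean itself in that model is studied in [14, 15], and we know of no earlier threshold of the present kind. Our lower bounds follow Barankin's method [3] of testing an estimator against combinations of likelihood ratios. The sharp constant comes from an equilibrium problem in potential theory, which we solve using the Mhaskar–Saff functional [16] and the superposition idea of Buyarov and Rakhmanov [6]. For biased estimators we use polynomial approximation, a standard tool for Gaussian functionals [7], together with the approximate degree of the OR function [4].

Our contributions are as follows.

1. We give an explicit lower bound on the second moment of every unbiased estimator of $1/n$ (Theorem 3).
2. For $1/n$, $\log n$, $\sqrt n$ and other powers, we determine the exponential cost of unbiasedness over any interval of sample sizes, up to polynomial factors (Theorem 5). This locates the critical sample size to within $O(\log\sigma)$ (Corollary 6).
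3. We determine, up to constant factors, the sample size needed for $1/n$ at every level of relative bias up to 10% (Theorem 8).
4. We show that the same threshold governs unbiased means computed from a noisy sum and a noisy count (Corollary 9).

## 2 Gaussian Noise, Unbiasedness, and Efficiency

**Definition 1.** Let $\mathbb X$ be $\mathbb R$ or $\mathbb Z$, and write $v=\sigma^2$. The *Gaussian mechanism on $\mathbb X$* releases $\tilde n=n+Z$ with density $p_n(x)\propto e^{-(x-n)^2/2v}$ on $\mathbb X$.

Both versions satisfy $\frac1{2v}$-zero-concentrated DP [5, 9], and all our results hold for both. When $\mathbb X=\mathbb Z$, integrals over $\mathbb X$ are sums. We write $\mathbb E_n$, $\mathbb V_n$ and $\mathrm{SD}_n$ for the mean, variance and standard deviation under $p_n$, and $\|g\|_n=(\mathbb E_n[g^2])^{1/2}$. For integers $m,k,n$, completing the square gives

$$\mathbb E_n\big[p_mp_k/p_n^2\big]=e^{(m-n)(k-n)/v}.\tag{1}$$

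Our estimands are the functions $f$ with $f'(n)=-n^{-\alpha}$ for a fixed $\alpha\in(0,2]$. Up to affine changes, $\alpha=2,1,\frac12$ give $1/n$, $\log n$ and $\sqrt n$. An estimator $g$ is *unbiased* if $\mathbb E_n[g]=f(n)$ for every integer $n\ge1$. Randomized estimators need no separate treatment, because conditioning on $\tilde n$ can only reduce their variance.

Applying Cauchy–Schwarz to the covariance of an unbiased $g$ with $p_{n+1}/p_n$ gives Hammersley's bound

$$\mathbb V_n[g]\ge\frac{(f(n+1)-f(n))^2}{e^{1/v}-1}.\tag{2}$$

As $n,\sigma\to\infty$, the right side is asymptotic to the delta-method variance $\sigma^2f'(n)^2$, which we take as our benchmark.

**Definition 2.** The *inflation* of $g$ at $n$ is $R_n(g)=\mathrm{SD}_n[g]/(\sigma|f'(n)|)$. The *critical sample size* $N(\sigma)$ is the least $N$ for which some unbiased estimator has $R_n(g)\le2$ at every $n\ge N$.

Throughout, $C$ denotes a positive constant that depends only on $\alpha$ and may change between occurrences. Except in Theorem 3 and its direct consequences, we assume that $\sigma$ exceeds a sufficiently large constant of this kind.

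## 3 Unbiased Estimation with Gaussian Noise

We begin with a bound at a single sample size.

**Theorem 3.** *Let $\sigma\ge1$ and let $g$ be unbiased for $1/n$. At every $n\ge1$,*

$$\mathbb E_n[g^2]\ge\frac1{5\sigma^5}\exp\left(\frac{\pi^2\sigma^2}6-\frac{n^2}{\sigma^2}\right).$$

*Proof.* See Appendix B.1. ∎

**Example 4.** For $\sigma=10$ and $n=100$, the bound exceeds $2\cdot10^{22}$, although the noise is only about a tenth of the count.

An analyst does not know $n$, so an estimator must be accurate over a range of sample sizes. The cost of this is governed by a one-dimensional minimization. Let

$$Y=-2\log\cos\Theta,\qquad\Theta\text{ uniform on }(0,\pi/2).$$

This variable has mean $\log4$ and variance $\pi^2/3$. For a closed interval $I\subseteq[0,\infty)$, define

$$Q_I(\xi)=\frac{\xi^2}2-\frac{\operatorname{dist}(\xi,I)^2}4,\qquad\kappa(I)=\min_{b\in\mathbb R}\mathbb E[Q_I(b+Y)].$$

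**Theorem 5.** *Let $1\le n_1\le2\sigma^2$ and $n_2\ge n_1$ be integers, with $n_2=\infty$ allowed. Put $\kappa=\kappa([n_1/\sigma^2,n_2/\sigma^2])$.*

*(a) Every unbiased estimator $g$ of $f$ satisfies*
$$\sup_{n_1\le n\le n_2}\mathrm{SD}_n[g]\ge\sigma^{-C}e^{\kappa\sigma^2}.$$

*(b) There is an explicit unbiased estimator $g$ of $f$ with*
$$\sup_{n_1\le n\le n_2}R_n(g)\le A+\sigma^Ce^{\kappa\sigma^2},$$
*where $A\le C$ always, and $A=1+o(1)$ as $n_1/\sigma\to\infty$.*

*Proof.* See Appendices B.2–B.4. ∎

Since $R_n(g)\ge\mathrm{SD}_n[g]/\sigma$, the two parts match up to polynomial factors when $\kappa\ge0$. The restriction $n_1\le2\sigma^2$ is harmless, as Corollary 6 gives an efficient estimator for all larger counts.

The idea of the proof is as follows. In the variable $t=e^{x/v}$, unbiasedness prescribes all positive integer moments of the signed measure $g(x)e^{-x^2/2v}dx$. Voinov's estimator has the right moments, but it puts too much mass near $t=0$. We move that mass onto a set of nodes by polynomial extrapolation, which preserves every moment. The best density of nodes solves an equilibrium problem whose value is $\kappa$. A product with zeros of the same density then certifies the lower bound.

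### 3.1 The Critical Sample Size

For a single point and for a half-line, we have

$$Q_{\{c\}}(\xi)=\frac{(\xi+c)^2}4-\frac{c^2}2,\qquad Q_{[c,\infty)}(\xi)=Q_{\{c\}}(\xi)+\frac{(\xi-c)_+^2}4.$$

Substituting $b=-c-\log4-t$ gives $2\kappa(\{c\})=\pi^2/6-c^2$, so the exponent in Theorem 3 is optimal whenever it is positive. The same substitution gives

$$K(c):=2\kappa([c,\infty))=\frac{\pi^2}6-c^2+\frac12\min_{t\in\mathbb R}\Big\{t^2+\mathbb E\big[(Y-\log4-2c-t)_+^2\big]\Big\}.\tag{3}$$

**Corollary 6.** *The function $K$ has a unique zero $c_*$ on $[0,\infty)$, it lies in $(\pi/\sqrt6,2)$, and*

$$N(\sigma)=c_*\sigma^2+O(\log\sigma).$$

*Moreover, one unbiased estimator has $R_n(g)=1+o(1)$ uniformly over $n\ge c_*\sigma^2+C\log\sigma$, as $\sigma\to\infty$.*

*Proof.* The last term in (3) is positive, continuous and nonincreasing in $c$. Taking $t=0$ shows that it is at most $\pi^2/6$. Hence $K(\pi/\sqrt6)>0>K(2)$, the zero is unique, and $|K(c)|\ge|c^2-c_*^2|$.

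Now apply Theorem 5 with $n_2=\infty$ and $n_1=\lfloor c_*\sigma^2\pm C'\log\sigma\rfloor$, for a large constant $C'$. With the plus sign, (b) gives $R_n(g)\le1+o(1)$, and (2) gives the reverse inequality. With the minus sign, (a) forces $\sup_{n\ge n_1}R_n(g)>2$. ∎

Evaluating (3) numerically with $\Pr[Y>y]=\frac2\pi\arcsin e^{-y/2}$ gives $c_*\approx1.396$, while $\pi/\sqrt6\approx1.283$. When $n/\sigma^2$ lies strictly between these constants, an unbiased estimator can be efficient at $n$, but its variance must then be exponentially large at some larger count.

**Remark 7.** Laplace noise of scale $\sigma$ satisfies the same zero-concentrated DP guarantee for a single count [5], and it needs far smaller counts. The estimator of [8] with a quadratic extension equals $1/x-2\sigma^2/x^3$ for $x\ge1$ and is $O(\sigma^2+x^2)$ everywhere. Let $n\ge\sigma$. On $|Z|\le n/2$ its error is $O(|Z|/n^2+\sigma^2/n^3)$, and the complementary event contributes $O(n^4e^{-n/2\sigma})$ to the variance. Its inflation is therefore bounded for $n\ge C\sigma\log\sigma$.

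## 4 Extension to Estimators that are not Exactly Unbiased

One might suspect that the threshold is an artifact of demanding zero bias. We now show that a polynomial gap between Gaussian and Laplace noise remains even if a 10% bias is allowed. Take $f(n)=1/n$, and say that $g$ has *relative bias at most $\beta$* if $|n\,\mathbb E_n[g]-1|\le\beta$ for every integer $n\ge1$.

**Theorem 8.** *There are absolute constants $\gamma,C>0$ with the following property. For $0\le\beta\le1/10$, let*

$$\lambda=\min\{\log(1/\beta),\sigma^2\},\qquad L=\lambda^{1/3}\sigma^{4/3}.$$

*(a) Every estimator with relative bias at most $\beta$ has $\mathbb V_n[g]\ge\exp(\gamma(\lambda\sigma)^{2/3})$ at every $1\le n\le\gamma L$.*

*(b) Some estimator with relative bias at most $\beta$ has $R_n(g)\le1+o(1)$ as $\sigma\to\infty$, uniformly over $\beta$ and $n\ge CL$.*

*Proof.* See Appendix C. ∎

The required sample size thus rises from order $\sigma^{4/3}$ at constant bias to order $\sigma^2$ at bias $e^{-\sigma^2}$.

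## 5 Application to Mean Queries

As in [8], let $s$ be the sum of an attribute in $[0,1]$ over $n$ records. The curator releases $\tilde n$ and $\tilde s=s+W$, where $W$ is independent noise with mean zero and variance $\tau^2>0$. We allow any estimator $\tilde m(\tilde n,\tilde s)$, and call it unbiased if its expectation is $s/n$ on every nonempty dataset.

**Corollary 9.**

*(a) If an unbiased $\tilde m$ has variance at most 1 on all datasets with at least $N$ records, then $N\ge c_*\sigma^2-C\log\sigma$.*

*(b) Some unbiased $\tilde m$ has variance $(1+o(1))\big(\tau^2+\sigma^2s^2/n^2\big)/n^2$ on all datasets with $n\ge c_*\sigma^2+C\log\sigma$.*

*(c) If $W$ is a continuous Gaussian, then on every dataset of size $n$, every unbiased $\tilde m$ has variance at least $\tau^2$ times the bound in Theorem 3.*

*Proof.* (a) Consider datasets with $s=1$. The function $g(x)=\mathbb E[\tilde m(x,1+W)]$ is unbiased for $1/n$, and its variance is at most that of $\tilde m$. Apply Theorem 5(a) as in Corollary 6.

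(b) Take $\tilde m=\tilde s\,g(\tilde n)$ with $g$ from Corollary 6. Its variance is $(s^2+\tau^2)\mathbb V_n[g]+\tau^2/n^2$.

(c) Suppose the variance at $(n,s)$ is finite. By Cauchy–Schwarz against the likelihood ratio, the expectation of $\tilde m$ at $(k,s')$ is an entire function of $s'$ for each integer $k\ge1$. It equals $s'/k$ on $[0,k]$, and hence everywhere. Differentiating at $s'=s$ shows that $g(x)=\mathbb E[W\tilde m(x,s+W)]/\tau^2$ is unbiased for the reciprocal. Cauchy–Schwarz conditional on $\tilde n$ gives $\tau^2\|g\|_n^2\le\mathbb V[\tilde m]$. ∎

Parts (a) and (b) hold with the same proofs for binary attributes. They therefore cover proportions formed from two discrete Gaussian counts.

## 6 Conclusions and Future Work

Under Gaussian noise, an unbiased reciprocal, logarithm or mean can be accurate for all counts above $c_*\sigma^2+O(\log\sigma)$, and this range cannot be extended further. Allowing a constant relative bias in the reciprocal lowers the threshold only to order $\sigma^{4/3}$. Two noise distributions with the same zero-concentrated guarantee and comparable variance can therefore differ greatly in what users can debias afterwards.

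Several questions remain. We have not computed the constants in Theorem 5, and numerical work is needed to tune its estimator for moderate $\sigma$. The leading constant in Theorem 8 is open. It would also be useful to know how the threshold changes when the analyst has a public lower bound on $n$ of order $\sigma^2$.

## A Background and Previously Known Results

### A.1 Classical Facts

**Product identities.** Let $\omega=e^{-1/v}$ and $(z)_k=\prod_{j=0}^{k-1}(1-z\omega^j)$. Euler's identities and Jacobi's triple product state that

$$\sum_{m\ge0}\frac{z^m}{(\omega)_m}=\frac1{(z)_\infty}\quad(|z|<1),\qquad\sum_{m\ge0}\frac{(-z)^m\omega^{m(m-1)/2}}{(\omega)_m}=(z)_\infty,\tag{4}$$

$$\sum_{k\in\mathbb Z}\omega^{k^2/2}z^k=(\omega)_\infty\big|(-\omega^{1/2}z)_\infty\big|^2\quad(|z|=1).\tag{5}$$

The transformation law of the Dedekind eta function gives

$$(\omega)_\infty\le\sqrt{2\pi v}\,\exp\Big(\frac1{24v}-\frac{\pi^2v}6\Big).\tag{6}$$

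**The arcsine potential.** Put $\ell(y)=\log|1-e^y|$, so that

$$\ell(y)=y+\ell(-y)=y_++\ell(-|y|).$$

The variable $e^{-Y}=\cos^2\Theta$ has the arcsine law on $[0,1]$. The classical formula for its logarithmic potential reads

$$J(y):=\mathbb E[\ell(y-Y)]=\begin{cases}y-\log4,&y\ge0,\\[2pt]2\log\frac{1+\sqrt{1-e^y}}2,&y\le0.\end{cases}\tag{7}$$

In particular, $-\log4\le J(y)\le-e^y/2$ for $y\le0$, and $J$ is integrable on $(-\infty,0]$.

**The approximate degree of OR** [4, 19]. There is an absolute $\gamma_0>0$ such that, for $N\ge2$ and $0<\zeta\le1/3$, every real polynomial with $P(0)=1$ and $|P(m)|\le\zeta$ for $m=1,\dots,N$ satisfies

$$\deg P\ge\gamma_0\min\big\{N,\sqrt{N\log(1/\zeta)}\big\}.\tag{8}$$

This is the cited bound applied to $1-P(x_1+\dots+x_N)$, which approximates OR to within $\zeta$.

### A.2 Estimators Built from Exponentials

Let $M(u)=\mathbb E[e^{-uZ}]$. For $\mathbb X=\mathbb R$ this is $e^{vu^2/2}$. For $\mathbb X=\mathbb Z$, Poisson summation multiplies it by $\theta(vu)/\theta(0)$, where $\theta(y)=1+2\sum_{k\ge1}e^{-2\pi^2vk^2}\cos2\pi ky$. In both cases, uniformly in $u\in\mathbb R$,

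$$\tfrac12e^{vu^2/2}\le M(u)\le e^{vu^2/2},\qquad(\log M)''(u)=(1+o(1))v\quad\text{as }v\to\infty.\tag{9}$$

The estimator $e_u(x)=e^{-ux}/M(u)$ therefore satisfies

$$\mathbb E_n[e_u]=e^{-un},\qquad\|e_u\|_n\le2e^{-un+vu^2/2}.\tag{10}$$

Let $\phi(u)=u^{\alpha-2}/\Gamma(\alpha)$. For $c>0$, define

$$h_c=\int_0^c(e_u-1)\phi(u)\,du,\qquad r_c=\int_c^\infty e_u\,\phi(u)\,du.$$

The expectation of $h_c+r_c$ is $\int_0^\infty(e^{-un}-\mathbf 1_{u\le c})\phi(u)\,du$, whose derivative in $n$ is $-n^{-\alpha}$. Adding a constant to $f$, we may thus assume that $h_c+r_c$ is unbiased. For $\alpha=2$ and $\mathbb X=\mathbb R$, this is Voinov's estimator [18] up to that constant. Its first part is well behaved.

**Lemma 10.** *If $n\ge cv$, then $R_n(h_c)\le C$. If in addition $v\to\infty$ and $cn\to\infty$, then $R_n(h_c)\to1$.*

*Proof.* By (9), the covariance of $e_u$ and $e_w$ is $e^{-(u+w)n}(e^{v'uw}-1)$, where $v'=v'(u,w)=(1+o(1))v$ uniformly. Rescaling both variables by $n$ gives

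$$R_n(h_c)^2=\int_0^{cn}\!\!\int_0^{cn}\phi(u)\phi(w)e^{-u-w}\,\frac{e^{v'uw/n^2}-1}{v/n^2}\,du\,dw.$$

On this domain $vuw/n^2\le(u+w)/2$. Since $v'\le3v/2$, the fraction is at most $\frac32uw\,e^{3(u+w)/4}$, which proves the first claim. For the second, $v/n^2\le1/(cn)\to0$. Dominated convergence gives the limit $(\int_0^\infty u\phi(u)e^{-u}du)^2=1$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3

Assume $\|g\|_n<\infty$, and let $L_m=\omega^{(m-n)^2/2}p_m/p_n$. By (1), $\mathbb E_n[L_mL_k]=\omega^{(m-k)^2/2}$. Using (4), write

$$F(z)=\frac1{(-\omega^{1/2}z)_\infty}=\sum_{m\ge0}a_mz^m,\qquad a_m=\frac{(-1)^m\omega^{m/2}}{(\omega)_m}.$$

The series $T=\sum_{m\ge1}ma_mL_m$ converges absolutely in $L^2(p_n)$. Unbiasedness and (4) give

$$\mathbb E_n[gT]=\sum_{m\ge1}a_m\omega^{(m-n)^2/2}=\omega^{n^2/2}\big((\omega^{1-n})_\infty-1\big)=-\omega^{n^2/2},$$

because one factor of $(\omega^{1-n})_\infty$ vanishes.

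Next, expanding $\log F$ gives $zF'/F=\sum_{k\ge1}(-z)^k/(2\sinh(k/2v))$. By (5) and Parseval's identity, with $z=e^{it}$,

$$\|T\|_n^2=\frac1{2\pi}\int_0^{2\pi}|zF'(z)|^2\,\frac{(\omega)_\infty}{|F(z)|^2}\,dt=(\omega)_\infty\sum_{k\ge1}\frac1{4\sinh^2(k/2v)}\le(\omega)_\infty\frac{\pi^2v^2}6.$$

Cauchy–Schwarz yields $\|g\|_n^2\ge\omega^{n^2}/\|T\|_n^2$. The theorem follows from (6), since $6e^{-1/24}/(\pi^2\sqrt{2\pi})>1/5$. ∎

### B.2 Choosing the Nodes for Theorem 5

Write $c=n_1/v\in[1/v,2]$, $I=[c,n_2/v]$, $Q=Q_I$ and $\delta(x)=\operatorname{dist}(x,[n_1,n_2])$. Then

$$vQ(x/v)=\frac{x^2}{2v}-\frac{\delta(x)^2}{4v}.\tag{11}$$

The derivative $Q'(\xi)$ is the average of $\xi$ and its projection onto $I$. Hence $\frac12\le Q''\le1$ almost everywhere, and $Q$ attains its minimum $-c^2/2$ at $-c$. In particular, $\kappa\ge-c^2/2$.

Let $\Psi(b)=\mathbb E[Q(b+Y)]$, and let $a$ be its minimizer, so that $\Psi(a)=\kappa$. We have $\frac12\le\Psi''\le1$ and $0<\Psi'(-c)\le\log4$. It follows that $-5<a<-c$. Define

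$$\rho(\eta)=\mathbb E\big[\Psi''(\eta-Y)\mathbf 1_{\eta-Y>a}\big],\qquad U(\xi)=\int_{\mathbb R}\ell(\xi-\eta)\rho(\eta)\,d\eta=\int_a^\infty J(\xi-b)\Psi''(b)\,db.$$

The density $\rho$ vanishes on $(-\infty,a]$ and satisfies $\frac12\Pr[Y<\eta-a]\le\rho(\eta)\le1$. The upper bound is what allows the nodes to be integers.

**Lemma 11.** *We have $U\le Q-\kappa$ on $\mathbb R$, with equality on $[a,\infty)$. For $\xi\in[a-1,a]$, the difference is at most $3(a-\xi)$. Also, $Q(a)\le\kappa-\frac14$.*

*Proof.* We first show that, for every $\xi$,

$$Q(\xi)=\Psi(\xi)-\Psi'(\xi)\log4+\int_\xi^\infty J(\xi-b)\Psi''(b)\,db.\tag{12}$$

Both sides are linear in $Q$ and depend only on its restriction to $[\xi,\infty)$. There, $Q(\eta)$ is an affine function plus $\int_0^\infty(\eta-\xi-t)_+Q''(\xi+t)\,dt$. Affine functions satisfy (12) because $\mathbb E[Y]=\log4$. For the function $(\eta-\xi-t)_+$ with $t>0$, the left side is zero and the right side is

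$$\mathbb E[(Y-t)_+]-\Pr[Y>t]\log4+\mathbb E[J(Y-t)\mathbf 1_{Y<t}]=\mathbb E[J(Y-t)].$$

Let $Y'$ be an independent copy of $Y$. From $\ell(y)=y+\ell(-y)$ and (7),

$$\mathbb E[J(Y-t)]=\mathbb E[\ell(Y-Y'-t)]=-t+\mathbb E[J(Y'+t)]=0.$$

Each of the three terms above is absolutely integrable over $t>0$, so Fubini's theorem proves (12).

Since $\Psi'(a)=0$, integration by parts turns (12) into

$$Q(\xi)-\kappa-U(\xi)=\int_\xi^a\big[J(\xi-b)-(\xi-b-\log4)\big]\Psi''(b)\,db.$$

By (7), the bracket vanishes if $\xi\ge a$, and it lies in $[0,a-\xi+\log4]$ otherwise. Finally, $Q(a)-\kappa=U(a)\le\frac12\int_{-\infty}^0J\le-\frac14$. ∎

We now round $\rho$ to two sets of integers. Let $G(y)=v\int_{-\infty}^{y/v}\rho$, which is nondecreasing and 1-Lipschitz. The functions

$$H^+(y)=\big\lceil G(\lfloor y\rfloor+1)\big\rceil,\qquad H^-(y)=\big(\lfloor G(\lfloor y\rfloor)\rfloor-2\big)_+$$

jump only at integers, and each jump has size one. Let $X^\pm$ be their sets of jumps. Then $\min X^+=x_0:=\lfloor va\rfloor$ and $\min X^->va$. Put

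$$\Pi^\pm(x)=\prod_{y\in X^\pm,\ |y-x|\ge1}\big|1-e^{(x-y)/v}\big|.$$

**Lemma 12.** *For every real $x$,*

$$\Pi^+(x)\ge v^{-C}e^{vU(x/v)},\qquad\Pi^-(x)\le v^Ce^{vU(x/v)-2x_+/v}.$$

*Proof.* Let $D^\pm=H^\pm-G$. Then $0\le D^+\le2$ and $-4\le D^-\le0$. For large $v$ we have $G(v(a+1))\ge2$, so $D^-\le-2$ on $[v(a+1),\infty)$. It therefore suffices to show that, uniformly in $x$,

$$\log\Pi^\pm(x)=vU(x/v)+\frac1v\int_{-\infty}^xD^\pm(y)\,dy+O(\log v).$$

Replace $\ell(t/v)$ by $t_+/v+k(t)$, where $k(t)=\ell(-\max\{|t|,1\}/v)$. The two functions agree for $|t|\ge1$. The replacement changes $vU(x/v)=\int\ell((x-y)/v)\,dG(y)$ by $O(\log v)$. Adding the at most two omitted nodes to the sum $\log\Pi^\pm(x)$ also changes it by $O(\log v)$.

The remaining difference is

$$\frac1v\int(x-y)_+\,dD^\pm(y)+\int k(x-y)\,dD^\pm(y).$$

Integrate both terms by parts. The first equals $\frac1v\int_{-\infty}^xD^\pm$. The second is $O(\log v)$, because $k$ is continuous, vanishes at infinity, and has total variation at most $2\log2v$. ∎

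We also need three bounds on $r=r_c>0$:

$$r(x)\le v^Ce^{x^2/2v}\quad\text{for all }x,\qquad r(x)\le v^Ce_c(x)\quad\text{for }x\ge-cv,\tag{13}$$

$$r(x)\ge v^{-C}e^{x^2/2v}\quad\text{for }-2v\log v\le x\le-cv.\tag{14}$$

All three follow from (9). For (13), use $\phi\le Cv^2$ on $[c,\infty)$ and integrate $e^{-ux-vu^2/2}$, expanding the exponent about $u=-x/v$ or about $u=c$. For (14), restrict the integral to $0\le u+x/v\le1/\sigma$.

### B.3 Proof of Theorem 5(b)

**The estimator.** Write $t_x=e^{x/v}$. For $x\in X^+$ and an integer $j<x_0$, define the extrapolation weight

$$\Lambda_x(j)=\prod_{y\in X^+\setminus\{x\}}\frac{1-t_j/t_y}{1-t_x/t_y}.$$

The numerators lie in $(0,1)$, so Lemmas 11 and 12 give

$$|\Lambda_x(j)|\le1/\Pi^+(x)\le v^Ce^{v\kappa-vQ(x/v)}.\tag{15}$$

The same bound holds when the product is restricted to an initial segment of $X^+$ containing $x$, because the omitted denominators lie in $(0,1)$. These restricted products are Lagrange interpolation weights. The bound (15) decays faster than any exponential in $x$, so Lagrange's formula and dominated convergence give

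$$\sum_{x\in X^+}\Lambda_x(j)\,t_x^{\,m-1}=t_j^{\,m-1}\qquad\text{for all integers }m\ge1.\tag{16}$$

Write each $z\in\mathbb X$ as $x+\vartheta$, with $x\in\mathbb Z$ and $\vartheta\in(-1,0]$. Define

$$w(z)=\mathbf 1_{x\in X^+}\,e^{z^2/2v}\sum_{j<x_0}\Lambda_x(j)\,\frac{t_j}{t_x}\,e^{-(j+\vartheta)^2/2v}\,r(j+\vartheta),$$

$$g=h_c+r\,\mathbf 1_{(x_0-1,\infty)}+w.$$

**Unbiasedness.** The density $p_m(z)$ is proportional to $e^{-z^2/2v}e^{mz/v}$. For each $\vartheta$ and each $m\ge1$, (16) therefore gives

$$\sum_{x\in X^+}w(x+\vartheta)\,p_m(x+\vartheta)=\sum_{j<x_0}r(j+\vartheta)\,p_m(j+\vartheta).$$

The double sum converges absolutely and uniformly in $\vartheta$, by (13) and (15). Set $\vartheta=0$ if $\mathbb X=\mathbb Z$, and integrate over $\vartheta$ if $\mathbb X=\mathbb R$. We obtain $\mathbb E_m[w]=\mathbb E_m[r\mathbf 1_{(-\infty,x_0-1]}]$. Thus $g$ has the same expectations as $h_c+r$.

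**Variance.** Decompose $g=h_c+r\mathbf 1_{[-cv,\infty)}+w_1$, where $w_1=w+r\mathbf 1_{(x_0-1,-cv)}$. The function $w_1$ vanishes for $z\le-6v$, and we claim that

$$|w_1(z)|\le v^Ce^{v\kappa}\,e^{-z/v}\,e^{\delta(z)^2/4v}.\tag{17}$$

For $w$, combine (11), (13) and (15) with $\sum_{j<x_0}t_j\le v$ and $vQ(z/v)\le vQ(x/v)+C$. The last inequality holds because $x-1<z\le x$ and $Q'\ge-C$ on $[-6,\infty)$. For the other part of $w_1$, use (11) and (13). Since $Q$ decreases to the left of $-c$, on this range we have $vQ(z/v)\le vQ(a)+C\le v\kappa+C$.

Fix $n\in[n_1,n_2]$. For $z\ge-6v$,

$$e^{-z/v}\exp\Big(\frac{\delta(z)^2-(z-n)^2}{2v}\Big)\le Ce^{-n/2v}.\tag{18}$$

Indeed, $\delta(z)\le|z-n|$, which settles the cases $z\ge n/2$ and $n\le20v$. In the remaining case $\delta(z)\le8v$, so the exponent of the second factor is at most $32v-n^2/8v\le-n/2v$.

Squaring (17), integrating against $p_n$, and using (18) gives

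$$\|w_1\|_n\le v^Ce^{v\kappa-n/4v}.$$

By (10) and (13), together with $\kappa\ge-c^2/2$, $c\ge1/v$ and $n_1\le2v$,

$$\|r\mathbf 1_{[-cv,\infty)}\|_n\le v^Ce^{-vc^2/2-c(n-n_1)}\le v^Ce^{v\kappa-n/v}.$$

Finally, $e^{-n/4v}\le Cv^2n^{-\alpha}$. Hence $R_n(g)\le R_n(h_c)+v^Ce^{v\kappa}$. Lemma 10 completes the proof, since $n\ge cv$ and $cn\ge(n_1/\sigma)^2$. ∎

### B.4 Proof of Theorem 5(a)

Let $g$ be unbiased, and assume that $S=\sup_{n_1\le n\le n_2}\mathrm{SD}_n[g]$ is finite. Inequality (2) at $n_1$ gives $S\ge v^{-C}$. We may therefore assume that $v\kappa\ge C_1\log v$, for a large constant $C_1$ chosen at the end.

Put $g_1=g-h_c$. Then $\mathbb E_m[g_1]=\mathbb E_m[r]\in(0,Cv^2]$ for every $m\ge1$. By Lemma 10, $\|g_1\|_n\le v^CS$ for all $n\in[n_1,n_2]$.

We test $g_1$ and $r$ against

$$B(x)=e^{x/v}\prod_{y\in X^-}\big(1-e^{(x-y)/v}\big).$$

Factors with $|x-y|<1$ have modulus at most one. By Lemmas 11 and 12,

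$$|B(x)|\le\bar B(x):=e^{x/v}\Pi^-(x)\le v^Ce^{-|x|/v}e^{vQ(x/v)-v\kappa}.\tag{19}$$

Write $d\mu=e^{-x^2/2v}dx$ on $\mathbb X$.

**The integral against $g_1$ is small.** For an integer $k$, let $n$ be the point of $[n_1,n_2]$ nearest to $k$. On the cell $(k-1,k]$ we have $(x-n)^2\le\delta(x)^2+1$. By Cauchy–Schwarz, the integral of $|g_1|e^{-\delta^2/4v}$ over this cell is at most $v^C\|g_1\|_n$. Summing over cells with (11) and (19) gives

$$\int|g_1|\bar B\,d\mu\le v^Ce^{-v\kappa}S.\tag{20}$$

**The integral against $r$ is not small.** We split the line into three parts.

- For $x\ge-cv$, (9) and (13) give $r(x)e^{-x^2/2v}\le v^Ce^{-(x+cv)^2/2v}$. Also $Q(\xi)\le(\xi+c)^2/2$, because $Q''\le1$ and the minimum of $Q$ is negative. By (19), this part contributes at most $v^Ce^{-v\kappa}$ to $\int r\bar B\,d\mu$.
- For $va<x<-cv$, Lemma 11 gives $Q(x/v)\le Q(a)\le\kappa-\frac14$. By (13) and (19), this part contributes at most $v^Ce^{-v/4}$.
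- For $x\le va$, we have $0<B\le\bar B\le e^{x/v}$, so $r\bar B$ is $\mu$-integrable. If $x\le va-v\log4v$, then $\sum_{y\in X^-}e^{(x-y)/v}\le\frac12$, and so $B(x)\ge\frac12e^{x/v}$. By (14), the unit interval ending at $va-v\log4v$ contributes at least $v^{-C}$ to $\int rB\,d\mu$.

These constants do not depend on $C_1$. Taking $C_1$ large enough, we conclude that

$$\int rB\,d\mu\ge v^{-C}.\tag{21}$$

**The two integrals agree.** Each partial product $B_k$ of $B$ is a finite linear combination of the functions $e^{mx/v}$ with $m\ge1$. Hence $\int(g_1-r)B_k\,d\mu=0$. Any subproduct of $\Pi^-(x)$ is at least $\prod_{j\ge1}(1-e^{-j/v})^2$, so $|B_k|$ is at most $\bar B$ times a constant depending only on $v$. Dominated convergence gives $\int g_1B\,d\mu=\int rB\,d\mu$. Comparing (20) with (21) yields $S\ge v^{-C}e^{v\kappa}$. ∎

## C Proofs for Section 4

Put $d=(\lambda\sigma)^{2/3}$. Then

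$$d=L^2/v=\sqrt{\lambda L},\qquad\lambda\le d\le L\le v\le d^3.$$

### C.1 Proof of Theorem 8(a)

Fix a small constant $\eta\in(0,1/3)$, and let $N=\lfloor\eta L\rfloor$. Suppose that $1\le n\le N$ and $\|g\|_n<\infty$. The function

$$F(z)=\mathbb E_n\Big[g(\tilde n)\exp\Big(\frac{(z-n)Z}v-\frac{(z-n)^2}{2v}\Big)\Big]$$

is entire, and it equals $\mathbb E_m[g]$ at each integer $m$. Cauchy–Schwarz and (9) give $|F(z)|\le\|g\|_ne^{|z-n|^2/2v}$.

Let $F_k$ be the Taylor polynomial of $F$ at zero with $k$ terms. Cauchy's estimate on $|z|=4N$ gives

$$|F-F_k|\le2\cdot4^{-k}e^{13\eta^2d}\|g\|_n\quad\text{on }[0,N].$$

The polynomial $P(z)=1-zF_k(z)$ thus has degree at most $k$, satisfies $P(0)=1$, and obeys

$$|P(m)|\le\beta+2N4^{-k}e^{13\eta^2d}\|g\|_n\qquad(m=1,\dots,N).\tag{22}$$

Take $\zeta=\frac13e^{-\eta^2\lambda}$. Since $\beta\le1/10$ and $\beta\le e^{-\lambda}$, we have $\beta\le\zeta/2$. The right side of (8) is at least $\gamma_0\eta^{3/2}d/2$. With $k=\lfloor\gamma_0\eta^{3/2}d/3\rfloor$, the right side of (22) must therefore exceed $\zeta$. Consequently,

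$$\|g\|_n\ge\frac1{12N}\exp\big(k\log4-14\eta^2d\big).$$

For $\eta$ small enough, the exponent is at least a positive constant times $d$. The claim follows because $N\le d^3$ and $\mathbb V_n[g]\ge\|g\|_n^2-2$. ∎

### C.2 Proof of Theorem 8(b)

If $\lambda=v$, use Corollary 6. Otherwise $\beta=e^{-\lambda}$. Put $t_j=e^{-j/L}$ and $k=\lceil\lambda\rceil\le2L$. We adapt the small-error construction for OR [4, 19], which treats the first $k$ points exactly and the rest approximately. Let $T_m$ denote the Chebyshev polynomial of degree $m$.

For $1\le j\le k$, set

$$m_j=\Big\lceil\frac\pi{2\arccos t_j}\Big\rceil\le C\sqrt{L/j},\qquad a_j=\frac{\cos(\pi/2m_j)}{t_j}\ge1.$$

Also set $m_0=\lceil d\rceil$ and $a_0=1/t_k$. Define

$$P(t)=\prod_{j=0}^k\frac{T_{m_j}(a_jt)}{T_{m_j}(a_j)}=\sum_{i=0}^Db_it^i.$$

The degree satisfies $D\le C_2d$ for an absolute constant $C_2$.

Each factor equals 1 at $t=1$ and has modulus at most 1 on $[-1,1]$. For $j\ge1$, factor $j$ vanishes at $t_j$. On $[0,t_k]$, factor $0$ has modulus at most

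$$1/T_{m_0}(e^{k/L})\le2e^{-m_0\sqrt{2k/L}}\le2e^{-\sqrt2\lambda}\le\beta,$$

where we used $\cosh y\le e^{y^2/2}$ and $\lambda\ge\log10$. Hence $P(1)=1$ and $|P(t_m)|\le\beta$ for every integer $m\ge1$.

Bernstein's inequality for ellipses bounds $|P|$ by $(1+\sqrt2)^D$ on the unit circle. Cauchy's estimate then gives $\sum_i|b_i|\le5^D$.

Let $u_i=(d+i)/L$, and define

$$g=\sum_{i=0}^Db_i\int_0^{u_i}e_u\,du.$$

By (10), $m\,\mathbb E_m[g]=1-e^{-dm/L}P(t_m)$. The relative bias is therefore at most $\beta$.

Now let $n\ge CL$, with $C$ large in terms of $C_2$. Then $u_D\le(C_2+1)L/v\le n/v$, so (10) gives $\|e_u\|_n\le2e^{-un/2}$ for $0\le u\le u_D$. Since $\sum_ib_i=1$ and $\int_0^{u_0}e_u\,du=h_{u_0}+u_0$,

$$\|g-h_{u_0}-u_0\|_n\le5^D\cdot\frac4n\,e^{-dn/2L}\le e^{-dn/4L}.$$

As $L\le d^3$ and $d\ge v^{1/3}\to\infty$, this is $o(n^{-2})$ uniformly in $n$ and $\beta$. Lemma 10 applies to $h_{u_0}$, because $n\ge u_0v$ and $u_0n\ge d$. It gives $R_n(g)=1+o(1)$. ∎
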